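# A short proof that ℓ₁ leverage is attained on a finite set

Claude

*Autonomous unpublished manuscript*

ABSTRACT: For a fixed design with $p$ parameters and full column rank, Mizera and Müller (2001) proved that the maximum defining the $\ell_1$ leverage of a group of observations is attained at a vector orthogonal to $p-1$ linearly independent design points. This reduces the computation of the breakdown point of $\ell_1$-type M-estimators to a finite search. We prove their result from one identity for absolute values, without compactness, convex sets or extremal points. We also show that, apart from signs, no candidate in the search can be dropped if all groups are to be served, and that the $p-1$ points can be taken outside the group whenever the design points outside it span $\mathbb{R}^p$.

KEYWORDS: Breakdown point; Elementary vector; Leverage point; $\ell_1$-estimator

## 1 Introduction

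Let $y = X\beta + \varepsilon$ be a linear model whose $N \times p$ design matrix $X = (x_1, \dots, x_N)^\top$ has rank $p$. For $E \subseteq \{1, \dots, N\}$ and $\beta \neq 0$, write

$$m(\beta, E, X) = \frac{\sum_{n \in E} |x_n^\top \beta|}{\sum_{n=1}^{N} |x_n^\top \beta|}.$$

The denominator is positive because of the rank assumption, and the ratio is unchanged when $\beta$ is rescaled. The $\ell_1$ leverage of the group $E$ is

$$m(E, X) = \sup_{\beta \neq 0} m(\beta, E, X), \tag{1.1}$$

and the size of the smallest group with leverage at least one half is

$$\mathcal{M}(X) = \min\{\operatorname{card} E : m(E, X) \geq 1/2\}. \tag{1.2}$$

These quantities go back to He et al. (1990) and Ellis and Morgenthaler (1992). When only the responses may be contaminated, $\mathcal{M}(X)/N$ is the breakdown point of the $\ell_1$-type M-estimators; see Mizera and Müller (1999).

The main result of Mizera and Müller (2001), their Proposition 2, states that (1.1) is attained on an explicit finite set. Their proof divides the normalized vectors into compact convex pieces according to the signs of the $x_n^\top\beta$. It then locates the extremal points of each piece by a perturbation argument, and uses the theorem that a linear function attains its maximum at such a point. Kaba et al. (2019, Lemma 3 and Proposition 3) obtain the corresponding fact for sparse recovery, also through extremal points, by maximizing a convex function on a section of the $\ell_1$ ball.

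The result can also be deduced from a theorem of Rockafellar (1969): every vector in a subspace of $\mathbb{R}^N$ is a sum, without cancellations, of vectors of minimal support in that subspace. The proof of this theorem by Müller and Regensburger (2016, Lemma 2 and Theorem 3) combines a sign-preserving elimination lemma with an induction that applies the lemma twice. This is the work closest to ours. We borrow its idea, familiar also from linear programming, of moving a vector until one more coordinate vanishes.

In this note, we shorten that route. The smallest and the largest of certain ratios give, in closed form, two vectors that *both* have an additional zero, and one of them is at least as good as the vector we started from. There are no sign patterns to track and no decomposition to assemble, and the existence of a maximizer comes out of the same argument. None of the results cited above is used. Section 2 contains the complete proof; Section 3 adds two supplements.

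## 2 Computation of $\mathcal{M}(X)$

Denote by $\mathcal{X}$ the set of distinct design points. Call $\beta \neq 0$ *elemental* if the design points orthogonal to it span a space of dimension $p-1$, the largest possible. Put

$$A = \Big\{\beta : \sum_{n=1}^N |x_n^\top \beta| = 1\Big\}, \qquad \mathcal{B} = \{\beta \in A : \beta \text{ is elemental}\}.$$

Equivalently, $\mathcal{B}$ is the union of the sets $A \cap D^\perp$ over all $D \subseteq \mathcal{X}$ that span $p-1$ dimensions, which is the definition of Mizera and Müller (2001). Rank $p$ is implicit in their result, since $\mathcal{B}$ is empty otherwise.

**Proposition 1** *Let $X$ have rank $p$. For every $E \subseteq \{1, \dots, N\}$, the supremum (1.1) is attained at a point of $\mathcal{B}$, and*

$$\frac12 \operatorname{card} \mathcal{B} \leq \binom{\operatorname{card} \mathcal{X}}{p-1}. \tag{2.1}$$

**Proof.** Suppose that $\beta \neq 0$ is not elemental. The design points orthogonal to $\beta$ span at most $p-2$ dimensions, so they are all orthogonal to some $\gamma$ that is not a multiple of $\beta$. Let $a$ be the smallest and $b$ the largest of the ratios $r_n = x_n^\top\gamma / x_n^\top\beta$ with $x_n^\top\beta \neq 0$, and put

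$$\beta' = \gamma - a\beta, \qquad \beta'' = b\beta - \gamma.$$

Each of these vectors is nonzero and is orthogonal to more design points than $\beta$: to all the old ones, and to one with $r_n = a$ or $r_n = b$, respectively. For every $n$,

$$|x_n^\top \beta'| + |x_n^\top \beta''| = (b-a)\,|x_n^\top \beta|. \tag{2.2}$$

Indeed, if $x_n^\top\beta = 0$, all three terms vanish; otherwise (2.2) is $(r_n - a) + (b - r_n) = b - a$ multiplied by $|x_n^\top\beta|$.

Let $u'/v'$ and $u''/v''$ be the fractions defining $m(\beta', E, X)$ and $m(\beta'', E, X)$. Summing (2.2) over $E$, and dividing by its (positive) sum over all $n$, gives

$$m(\beta, E, X) = \frac{u' + u''}{v' + v''} \leq \max\Big\{\frac{u'}{v'}, \frac{u''}{v''}\Big\}.$$

So $\beta$ can be replaced, without decreasing $m$, by a nonzero vector orthogonal to more design points. After at most $N$ replacements the vector is elemental, and rescaling puts it in $\mathcal{B}$.

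Finally, the line through an elemental vector is determined by $p-1$ linearly independent points of $\mathcal{X}$, and it meets $A$ twice. This gives (2.1). Thus $\mathcal{B}$ is finite, and its best point attains (1.1). □

The algorithm of Mizera and Müller (2001) follows. For $\beta \in \mathcal{B}$, let $k(\beta)$ be the least $k$ such that the $k$ largest of the numbers $|x_n^\top\beta|$ add up to at least $1/2$. By Proposition 1, $m(E,X) \geq 1/2$ if and only if $\sum_{n \in E}|x_n^\top\beta| \geq 1/2$ for some $\beta \in \mathcal{B}$. Hence

$$\mathcal{M}(X) = \min_{\beta \in \mathcal{B}} k(\beta).$$

Their description of extremal points, although no longer needed, can also be read off from (2.2). For $s \in \{-1,1\}^N$, let $A_s$ consist of those $\beta \in A$ with $s_n x_n^\top\beta \geq 0$ for all $n$. If $\beta \in A_s$ is not elemental, then $\beta'/v'$ and $\beta''/v''$ belong to $A_s$, because $a \leq r_n \leq b$. Both differ from $\beta$. Since $\beta' + \beta'' = (b-a)\beta$ and $v' + v'' = b-a$, the vector $\beta$ is their average with weights proportional to $v'$ and $v''$. Therefore all extremal points of $A_s$ are in $\mathcal{B}$.

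**Example 1. Simple regression**

Let $x_n = (1, t_n)^\top$, with the $t_n$ not all equal. For $\beta = (1,0)^\top$ and $\gamma = (0,1)^\top$ we have $r_n = t_n$, and (2.2) says that the distances from $t_n$ to the two ends of the design add up to its range. The elemental vectors are the nonzero multiples of the vectors $(-t_k, 1)^\top$, so

$$m(E, X) = \max_{1 \leq k \leq N} \frac{\sum_{n \in E} |t_n - t_k|}{\sum_{n=1}^N |t_n - t_k|}.$$

## 3 Applications to the leverage of groups

Proposition 1 provides one list of candidates for all groups $E$. Apart from identifying $\beta$ with $-\beta$, this list cannot be shortened.

**Proposition 2** *Let $X$ have rank $p$. For every $\beta \in \mathcal{B}$ there is a set $E$ for which $\beta$ and $-\beta$ are the only points of $A$ attaining (1.1).*

**Proof.** Take $E = \{n : x_n^\top\beta \neq 0\}$. We have $m(\gamma, E, X) \leq 1$ for all $\gamma \neq 0$, with equality exactly when $\gamma$ is orthogonal to every design point orthogonal to $\beta$. Since $\beta$ is elemental, such $\gamma$ are precisely its nonzero multiples. □

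For a single prescribed group, on the other hand, the search can be restricted.

**Proposition 3** *Let $X$ have rank $p$ and let $E \subseteq \{1, \dots, N\}$. If the $x_n$ with $n \notin E$ span $\mathbb{R}^p$, then (1.1) is attained at a vector orthogonal to $p-1$ linearly independent points among them. Otherwise, $m(E, X) = 1$.*

**Proof.** In the second case, some $\beta \neq 0$ is orthogonal to all $x_n$ with $n \notin E$, and then $m(\beta, E, X) = 1$.

In the first case, maximizing $m$ is equivalent to maximizing

$$\frac{m(\beta,E,X)}{1 - m(\beta,E,X)} = \frac{\sum_{n \in E}|x_n^\top\beta|}{\sum_{n \notin E}|x_n^\top\beta|}. \tag{3.1}$$

Apply the construction in the proof of Proposition 1 to the design formed by the $x_n$ with $n \notin E$. Then (2.2) holds for $n \notin E$. For $n \in E$, it holds with $\geq$ in place of equality, by the triangle inequality and $\beta' + \beta'' = (b-a)\beta$. Summing as before, we see that (3.1) at $\beta$ does not exceed the larger of its values at $\beta'$ and $\beta''$. The replacements end at a vector that is elemental for the smaller design. There are finitely many such vectors up to scale, and the best of them is a maximizer. □
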